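# Spectrally Adaptive Projection Methods for Monotone Linear Variational Inequalities and Their Matrix–Vector Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Krylov methods for linear equations need no spectral information and tolerate outlying eigenvalues. We obtain both properties for linear variational inequalities over arbitrary closed convex sets, counting products with the matrix and its transpose but not projections. For monotone problems, a first method replaces the norms in the best general complexity bound by tail singular values. For coercive operators on a Hilbert space, a second method converges asymptotically at least at the rate of the worst ellipse inscribed in the essential numerical range. Among deterministic methods, the first bound is optimal up to a constant for every pair of symmetric and skew-symmetric spectra padded with enough zeros, apart from a logarithmic term for the initial step size. The second rate is exactly optimal for the class of operators with essential numerical range in a given convex set. It is also optimal for each single operator, known up to orthogonal similarity, whose essential numerical range is a triangle or a segment.

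**Keywords** Linear variational inequality · Projection methods · Matrix–vector complexity · Essential numerical range · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C60 · 65F10 · 47A12

## 1 Introduction

A linear variational inequality (LVI) couples a linear equation with a convex constraint. Convex quadratic programs, linear complementarity problems and matrix games are special cases. When the feasible set is simple and the matrix $M$ is large, the work of a projection method lies in its matrix–vector products. The methods of He [1] and of Solodov and Tseng [2] multiply by both $M$ and $M^T$, and they need no information about $M$ to choose their step sizes.

Chen, Fu, He and Yuan [3] proved that two such methods reach accuracy $\epsilon$ in $O(\|I+M\|^2/\epsilon)$ iterations, in the Euclidean metric and without an error bound. Let $S$ and $K$ be the symmetric and skew-symmetric parts of $M$. The best general bound is $O(\sqrt{\|S\|/\epsilon}+\|K\|/\epsilon)$ [4], and [5] gives a strongly monotone counterpart. These bounds cannot be improved in terms of the norms alone [6,7].

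For linear equations, however, norms tell only part of the story. Krylov methods discover and remove outlying eigenvalues by themselves [8], and their asymptotic speed is unaffected by compact perturbations [9]. The proofs write the error as a polynomial in $M$, a representation that projections destroy. We ask how much of this behavior survives an arbitrary convex constraint, and we give two answers.

* **Monotone problems.** Let $\lambda_j$ be the eigenvalues of $S$ and $\sigma_j$ the singular values of $K$, in decreasing order. A method that knows none of them needs
$$O\Big(1+\min_{r\ge0}\big\{r+\sqrt{\lambda_{r+1}/\epsilon}+\sigma_{r+1}/\epsilon\big\}\Big)$$
products, plus a term logarithmic in its initial step size (Theorem 5.1). The bound of [4] is the term $r=0$. For every pair of spectra padded with enough zeros, the minimum is also a lower bound for deterministic methods, up to absolute constants (Theorem 5.3).

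* **Coercive problems.** On a Hilbert space, a parameter-free method has an asymptotic convergence factor no larger than that of the worst ellipse inscribed in the *essential* numerical range of $M$ (Theorem 5.2 and Corollary 5.1). No deterministic method has a better guarantee in terms of a convex set containing this range. If the range is a triangle or a segment, the factor is optimal even for methods that know $M$ up to orthogonal similarity (Theorem 5.4). This determines the optimal factor for every coercive self-adjoint operator and for all its coercive compact perturbations.

The closest earlier results concern unconstrained problems. Spectral shapes and ellipses are used in [10,11], Green's functions in [12,13], and lower bounds with outliers appear in [14]. Randomized subspace search exploits eigenvalue decay in minimization [15], and quasi-Newton methods give dimension-dependent improvements for monotone equations [16]. With constraints, rates of fixed-parameter optimization methods are transferred in [17], and Broyden's method is locally superlinear under a compactness hypothesis [18].

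We borrow the relative-error estimate of [19], deflation from [20], adaptive convex hulls from [10], the passivity viewpoint of [21] and the rotation argument of [6]. Inscribed ellipses serve as lower bounds in [11] and as extremal objects in pluripotential theory [22].

Section 2 states the model and the two methods, and Sect. 3 collects the tools. Section 4 proves a contraction property for each method. The upper and lower bounds follow in Sect. 5, and Sect. 6 concludes.

## 2 Model and Projection Methods

Let $\mathcal H$ be a real Hilbert space, $\Omega\subset\mathcal H$ a nonempty closed convex set with normal cone $N_\Omega$, and $q\in\mathcal H$. Let $M$ be a bounded linear operator, and put $S=(M+M^T)/2$ and $K=(M-M^T)/2$. We assume $S\succeq0$. The problem is to find $u^*\in\Omega$ with
$$\mathrm{LVI}(\Omega,M,q)\qquad\langle u-u^*,Mu^*+q\rangle\ge0,\quad\forall u\in\Omega.\tag{1}$$

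A *call* at $z$ returns $Mz$ and $M^Tz$. A *deterministic method* knows $\Omega$ and $q$, and its queries and output are arbitrary functions of the earlier answers. We count only calls.

Both methods below store a finite-dimensional subspace $V$ on which $M$ and $M^T$ are known. Their subproblems involve only a multiple of the identity plus a known operator of finite rank. Each is solved by finitely many projections and no call; see Sect. 3.1.

### 2.1 A Method for Monotone Problems

Let $\mathcal H=\mathbb R^n$. If the columns of $R$ span $V$, the Nyström approximation $S_V=SR(R^TSR)^\dagger R^TS$ is known. It equals $S^{1/2}PS^{1/2}$, where $P$ is the orthogonal projector onto $S^{1/2}V$. Hence $0\preceq S_V\preceq S$, we have $S_V=S$ on $V$, and $S_V$ increases with $V$. If $Q$ is the orthogonal projector onto $V^\perp$, then $K-QKQ$ is known as well.

**Algorithm-A.** Choose $u^0\in\Omega$ and $\alpha_0>0$. Set $x^0=w^0=u^0$, $\Upsilon_0=0$ and $V_0=\mathrm{span}\{u^0\}$. At iteration $k$, let $Q_k$ project onto $V_k^\perp$, and put $B_k=S_{V_k}+K-Q_kKQ_k$.

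1. Find $z^k\in\Omega$ and $\xi^k\in N_\Omega(z^k)$ with
$$\|z^k-w^k+\alpha_k(B_kz^k+q+\xi^k)\|\le\tfrac14\|z^k-w^k\|.\tag{2}$$
2. Put $y^k=Q_kz^k$ and $\tilde y^k=Q_kKy^k$. *Accept* the step if
$$4\alpha_k\|\tilde y^k\|\le\|y^k\|\quad\text{and}\quad4\alpha_k^2\langle y^k,Sy^k\rangle\le(\Upsilon_k+\alpha_k)\|y^k\|^2.\tag{3}$$
3. On acceptance, set $\alpha_{k+1}=2\alpha_k$, $\Upsilon_{k+1}=\Upsilon_k+\alpha_k$ and
$$x^{k+1}=\frac{\Upsilon_kx^k+\alpha_kz^k}{\Upsilon_{k+1}},\qquad w^{k+1}=w^k-\alpha_k(B_kz^k+\tilde y^k+q+\xi^k).$$
On rejection, set $\alpha_{k+1}=\alpha_k/2$ and keep $\Upsilon$, $x$ and $w$.
4. In both cases, set
$$V_{k+1}=V_k+\mathrm{span}\{y^k,\tilde y^k,Sy^k,K\tilde y^k,w^{k+1}\}.\tag{4}$$

An iteration needs at most five calls, and $x^k,w^k\in V_k$ for all $k$.

### 2.2 A Method for Coercive Problems

Now let $\mathcal H$ be arbitrary, and suppose that
$$S\succeq\mu I,\qquad\|M\|\le\Lambda\tag{5}$$
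for some unknown $\mu,\Lambda>0$. For a closed subspace $X$, let $W(M|X)$ be the closure of
$$\{\langle Mx,x\rangle:x\in X+\mathrm iX,\ \|x\|=1\},$$
where the complex inner product is linear in its first argument.

Call a set *admissible* if it is a nonempty compact convex subset of $\{\mathrm{Re}\,\lambda>0\}$ that is symmetric about the real axis. By the Toeplitz–Hausdorff theorem, $W(M|X)$ is admissible when $X\ne\{0\}$. For admissible $W$, define
$$\rho(W)=\max\Big\{\frac{a+b}{c+\sqrt{c^2-a^2+b^2}}:\ a,b\ge0,\ c\in\mathbb R,\ \ c-a\cos\theta+\mathrm ib\sin\theta\in W\ \ \forall\theta\Big\}.\tag{6}$$
If $a+b>0$, the fraction equals $e^{-s}$, where $s>0$ solves $a\cosh s+b\sinh s=c$. This is the Chebyshev factor of the ellipse. For example,
$$\rho([\mu,\Lambda])=\frac{\sqrt\Lambda-\sqrt\mu}{\sqrt\Lambda+\sqrt\mu}.$$

Let $W$ have nonempty interior, and write $\rho=\rho(W)=e^{-s}$. Choose finitely many angles $\theta_\nu$ and real affine functions $\ell_\nu(x+\mathrm iy)=\ell_\nu(0)+\beta_\nu x+\gamma_\nu y$, nonnegative on $W$, such that
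$$\sum_\nu\ell_\nu(c-a\cos\theta_\nu+\mathrm ib\sin\theta_\nu)=c-a\cosh s-b\sinh s,\quad\forall a,b,c\in\mathbb R.\tag{7}$$
They exist by Lemma 3.1. With $\omega_\nu=(\cosh s-\cos\theta_\nu)/\sinh s$ and $\tau=\sum_\nu\omega_\nu\ell_\nu(0)$, put
$$T_0=\tau I,\qquad T_j=2\sum_\nu\omega_\nu\big[\cos(j\theta_\nu)(\ell_\nu(0)I+\beta_\nu S)-\gamma_\nu\sin(j\theta_\nu)K\big]\quad(j\ge1).\tag{8}$$

Let $\Pi$ be the projector onto $V$ that is orthogonal for the inner product $\langle\cdot,S\cdot\rangle$, and let $A=I-\Pi$. The deflated coefficients are
$$\hat T_0=\tau A^TA+M-A^TMA,\qquad\hat T_j=A^TT_jA\quad(j\ge1).\tag{9}$$
The operator $\hat T_0$ is known, because $M-A^TMA=M\Pi+\Pi^TM-\Pi^TM\Pi$.

A *pair* $(v,\xi)$ consists of $v\in\Omega$ and $\xi\in N_\Omega(v)$. Its *residual* is $d=Mv+q+\xi$. A *cycle of length $m$* starts from a pair $(v_0,\xi_0)$ with $v_0\in V$ and residual $d_0\neq0$, and it keeps $V$ and $W$ fixed. For $j=1,\dots,m$, it finds a pair $(v_j,\xi_j)$ with
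$$\|h_j\|\le\rho^j\|d_0\|,\qquad h_j:=Mv_0+q+\xi_j+\sum_{l=1}^j\rho^{j-l}\hat T_{j-l}(v_l-v_0),\tag{10}$$
and then makes one call at $v_j$. Below, $\mathbb D$ is the closed unit disc.

**Algorithm-B.** Given $u^0$, store the pair $v=P_\Omega[u^0-(Mu^0+q)]$, $\xi=u^0-(Mu^0+q)-v$. Set $V=\mathrm{span}\{u^0,v\}$. For $m=1,2,\dots$, put $\eta_m=m^{-1/4}/2$ and perform the following *stage*.

1. Make a call at any unit vector $x$ that is $S$-orthogonal to $V$. Add $x$ to $V$, and reset $\Gamma=\{\langle Mx,x\rangle\}$.
2. Repeat $m$ times:
   * Run a cycle of length $m$ from the stored pair, with $W=\Gamma+\eta_m(\min\mathrm{Re}\,\Gamma)\,\mathbb D$.
   * Store $(v_m,\xi_m)$ if it has a smaller residual norm than the stored pair.
   * With $X=\mathrm{span}\{Av_1,\dots,Av_m\}$, replace $V$ by $V+X$ and $\Gamma$ by $\mathrm{conv}(\Gamma\cup W(M|X))$.

The method stops if the stored residual vanishes or if $V=\mathcal H$, since no further call is then needed. The finite-dimensional computations of $W(M|X)$, (6) and (7) are assumed exact. A cycle is *successful* if $W(M|X)\subset W$.

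## 3 Preliminaries

### 3.1 Solving the Subproblems

Let $B$ be a known operator with $\langle u,Bu\rangle\ge\beta\|u\|^2$, where $\beta>0$, and let $\omega=\beta/\|B\|^2$. The map $z\mapsto z^+=P_\Omega[z-\omega(Bz+p)]$ is a contraction. It provides $\xi=(z-z^+)/\omega-Bz-p\in N_\Omega(z^+)$, and
$$Bz^++p+\xi=(\omega^{-1}I-B)(z-z^+)$$
tends to zero along its iterates.

For (2), take $B=I+\alpha_kB_k$, start at $w^k$, and rescale the normal vector. Either the first step returns $w^k$ with zero residual, or the right-hand side of (2) has a positive limit.

For (10), take $B=\hat T_0$. Lemma 3.1 gives $\tau>0$, and
$$\langle u,\hat T_0u\rangle=\tau\|Au\|^2+\|\Pi u\|_S^2\ge\tfrac12\min\{\tau,\mu\}\|u\|^2.\tag{11}$$
Thus finitely many projections suffice in both cases.

### 3.2 The Coefficients of a Cycle

The function $\rho(\cdot)$ increases with the set and is smaller than one. By compactness of the set of ellipses in (6), $\rho(W+\eta\mathbb D)\downarrow\rho(W)$ as $\eta\downarrow0$.

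**Lemma 3.1** *Let an admissible set $W$ contain the disc $c_0+\eta\mathbb D$, with $c_0$ real and $\eta>0$. Then (7) can be satisfied, and for every $M$ the coefficients (8) have the following properties.*

(a) $\sum_{j\ge0}\rho^jT_j=M$.

(b) $(1-\rho)c_0/2\le\tau\le2c_0/(1-\rho)$, *and* $\|T_j\|\le2\tau\big(1+(\|M\|+c_0)/\eta\big)$.

(c) *If $W(M|X)\subset W$, then $\sum_{1\le l\le j\le m}\langle y_j,T_{j-l}y_l\rangle\ge0$ for all $y_1,\dots,y_m\in X$.*

*Proof* Let $\mathcal E$ be the compact set of $(a,b,c)\in\mathbb R^3$ whose curve $c-a\cos\theta+\mathrm ib\sin\theta$ lies in $W$. Changing the sign of $a$ or $b$ leaves the curve unchanged as a set. Hence, by (6), the right-hand side $\varphi$ of (7) is nonnegative on $\mathcal E$.

Consider the functions $(a,b,c)\mapsto\ell(c-a\cos\theta+\mathrm ib\sin\theta)$, where $\ell$ is affine, $\ell\ge0$ on $W$ and $\ell(c_0)=1$. They form a compact set of affine functions. This set contains the constant $1$, and all its members equal $1$ at $(0,0,c_0)$. It therefore generates a closed convex cone.

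Suppose that $\varphi$ is outside this cone. Then some functional $g\mapsto\vartheta g(0)+\langle\nabla g,p\rangle$ is nonnegative on the cone and negative at $\varphi$. Testing the constant $1$ gives $\vartheta\ge0$. If $\vartheta>0$, then $p/\vartheta\in\mathcal E$ and $\varphi(p/\vartheta)<0$. If $\vartheta=0$, then $p$ is a nonzero recession direction of $\mathcal E$. Both are impossible, which proves (7).

Comparing coefficients in (7) gives
$$\sum\ell_\nu(0)=0,\quad\sum\beta_\nu=1,\quad\sum\beta_\nu\cos\theta_\nu=\cosh s,\quad\sum\gamma_\nu\sin\theta_\nu=-\sinh s.$$
In particular $\sum\omega_\nu\beta_\nu=0$, so $T_0=\sum\omega_\nu(\ell_\nu(0)I+\beta_\nu S)$. Now (a) follows from
$$1+2\sum_{j\ge1}\rho^j\cos j\theta=\frac{\sinh s}{\cosh s-\cos\theta},\qquad2\sum_{j\ge1}\rho^j\sin j\theta=\frac{\sin\theta}{\cosh s-\cos\theta}.$$

Next, $\tau=\sum\omega_\nu\ell_\nu(c_0)$, $\sum\ell_\nu(c_0)=c_0$ and $\frac{1-\rho}{1+\rho}\le\omega_\nu\le\frac{1+\rho}{1-\rho}$. This bounds $\tau$. The Hermitian operator $L_\nu=\ell_\nu(0)I+\beta_\nu S-\mathrm i\gamma_\nu K$ satisfies $\langle L_\nu x,x\rangle=\ell_\nu(\langle Mx,x\rangle)$ for unit vectors $x$. Since $\|\nabla\ell_\nu\|\le\ell_\nu(c_0)/\eta$, we obtain
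$$\|L_\nu\|\le\ell_\nu(c_0)\big(1+(\|M\|+c_0)/\eta\big).$$
For $j\ge1$ we have $T_j=\sum\omega_\nu(e^{-\mathrm ij\theta_\nu}L_\nu+e^{\mathrm ij\theta_\nu}\bar L_\nu)$, and (b) follows.

Finally, the sum in (c) equals $\sum_\nu\omega_\nu\langle L_\nu\zeta_\nu,\zeta_\nu\rangle$, where $\zeta_\nu=\sum_je^{\mathrm ij\theta_\nu}y_j\in X+\mathrm iX$. Each term is nonnegative. $\square$

For $\dim\mathcal H=\infty$, the *essential numerical range* [23] is
$$W_e(M)=\bigcap\{W(M|X):X\text{ closed, of finite codimension}\}.$$
This is a directed intersection of compact sets. So for each $\eta>0$, one of them lies in $W_e(M)+\eta\mathbb D$. The set $W_e(M)$ is unchanged by compact perturbations. For self-adjoint $M$, it is the convex hull of the essential spectrum.

### 3.3 Chains

The lower bounds use the feasible set to select a difficult compression of a given operator. A *$k$-chain* for $M$ is a finite or infinite orthonormal sequence $e_0,e_1,\dots$ of at least $k+2$ vectors, together with finite-dimensional subspaces $D\subset Z_0\subset\dots\subset Z_k$ such that:

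* $\dim D=6k+4$, and $D$ is orthogonal to all $e_i$ and $Me_i$;
* $e_i\in Z_j$ for $i\le j$, and $e_i\perp Z_j$ for $i>j$;
* $MZ_j+M^TZ_j\subset Z_{j+1}$ for $j<k$.

Its *matrix* is $(\langle e_i,Me_j\rangle)_{i,j}$. Its *space* is $Y=\overline{\mathrm{span}}\{e_i\}\oplus D'$, where $D'\subset D$ is any fixed subspace of dimension $3k+2$.

**Lemma 3.2** *Given a $k$-chain, let $\Omega$ be $Y$ or the unit ball of $Y$, and let $q\in\mathbb Re_0$. For every deterministic method with $k$ calls, there is an orthogonal $U$ with $U\Omega=\Omega$ and $Uq=q$ such that the output $v$ on $\mathrm{LVI}(\Omega,UMU^T,q)$ satisfies $U^Tv\perp e_i$ for all $i>k$.*

*Proof* Let $P$ project onto $Y$. Each $Z_j$ is invariant under $P$, and it meets both $Y$ and $Y^\perp$ in dimension at least $3k+2$. Starting from $U_0=I$, we construct orthogonal operators $U_j$ that commute with $P$ and fix $q$. We require that the first $j$ queries and answers for $U_jMU_j^T$ lie in $U_jZ_j$.

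Given $U_j$, let $z$ be the next query, or the output if $j=k$. Let $F\subset U_jZ_j$ be spanned by the $Y$- and $Y^\perp$-components of $q$ and of the first $j$ queries and answers. It has dimension at most $3j+1$ in each of $Y$ and $Y^\perp$. In each of these two spaces, a reflection sends the component of $z$ orthogonal to $F$ to a vector of $U_jZ_j$ orthogonal to $F$. We obtain an orthogonal $O$ that commutes with $P$, fixes $F$ pointwise, and satisfies $O^Tz\in U_jZ_j$.

Put $U_{j+1}=OU_j$. The earlier queries and answers are unchanged, and $z\in U_{j+1}Z_j$. If $j<k$, the new answers lie in $U_{j+1}Z_{j+1}$. Take $U=U_{k+1}$. $\square$

Call two sets of vectors *separated* if every product of at most $k+1$ factors $M$ or $M^T$, including the empty product, maps the first set into the orthogonal complement of the second. Subsets of orthogonal reducing subspaces are separated.

Suppose that a space $D$ of dimension $6k+4$ and the sets $\{x_i,y_i\}$, $i=0,1,\dots$, are mutually separated. Suppose also that $x_i\perp y_i$ and $\|y_i\|^2+\|x_{i+1}\|^2=1$. Then
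$$e_i=y_i+x_{i+1}\tag{12}$$
is a $k$-chain. Indeed, take for $Z_j$ the span of $e_j$ and of the images of $D$ and $\{x_i,y_i\}_{i\le j}$ under products of at most $j$ factors. The matrix of this chain is tridiagonal. Its entries $(i,i)$, $(i+1,i)$ and $(i,i+1)$ are
$$\langle y_i,My_i\rangle+\langle x_{i+1},Mx_{i+1}\rangle,\qquad\langle y_{i+1},Mx_{i+1}\rangle,\qquad\langle x_{i+1},My_{i+1}\rangle.\tag{13}$$
We write $J(a,b,c)$ for the tridiagonal matrix in which these entries are $c$, $-(a+b)/2$ and $-(a-b)/2$.

## 4 Two Lemmas

The first lemma concerns Algorithm-A. Put
$$f(u)=\tfrac12\langle u,Su\rangle+\langle q,u\rangle,\qquad f_k(u)=\tfrac12\langle u,S_{V_k}u\rangle+\langle q,u\rangle,$$
$$E_k(u)=\Upsilon_k\big[f(x^k)-f_k(u)+\langle x^k,Ku\rangle\big]+\tfrac12\|u-w^k\|^2.$$

**Lemma 4.1** *For all $u\in\Omega$, we have $E_{k+1}(u)\le E_k(u)$. At an accepted step, the decrease is at least $\frac14\|z^k-w^k\|^2$. Moreover,*
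$$\Upsilon_k\langle x^k-u,Mu+q\rangle+\tfrac12\|u-w^k\|^2\le E_k(u)\le\tfrac12\|u-u^0\|^2.\tag{14}$$

*Proof* Since $f_{k+1}\ge f_k$, a rejected step does not increase $E_k(u)$.

Consider an accepted step. We drop the index $k$ from the vectors and scalars, and mark new values by $+$. The matrix $S-S_{V_k}\preceq S$ vanishes on $V_k$, and $x^+-(\alpha/\Upsilon^+)y\in V_k$. Convexity of $f_k$, the equality $f_k(x)=f(x)$ and (3) therefore give
$$\Upsilon^+f(x^+)\le\Upsilon^+f_k(x^+)+\frac{\alpha^2}{2\Upsilon^+}\langle y,Sy\rangle\le\Upsilon f(x)+\alpha f_k(z)+\tfrac18\|y\|^2.$$

Let $g=S_{V_k}z+Kz+q+\xi$, so that $w^+=w-\alpha g$. Since $\langle z,Ku\rangle=\langle Kz,z-u\rangle$ and $\langle\xi,z-u\rangle\ge0$, we have
$$f_k(z)-f_k(u)+\langle z,Ku\rangle\le\langle g,z-u\rangle.$$
Consequently,
$$\begin{aligned}E_{k+1}(u)-E_k(u)&\le\tfrac18\|y\|^2+\langle w-w^+,z-u\rangle+\tfrac12\|u-w^+\|^2-\tfrac12\|u-w\|^2\\&=\tfrac18\|y\|^2+\tfrac12\|z-w^+\|^2-\tfrac12\|z-w\|^2.\end{aligned}$$
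As $w\in V_k$, we have $\|y\|\le\|z-w\|$. By (2) and (3), $\|z-w^+\|\le\frac12\|z-w\|$. This proves the decrease.

Finally, $f_k\le f$ and $f(x^k)-f(u)+\langle x^k,Ku\rangle\ge\langle x^k-u,Mu+q\rangle$, which gives (14). $\square$

The second lemma concerns Algorithm-B. It compares consecutive iterates and never refers to the solution. For this reason, $W$ needs to be correct only on the new directions that the cycle visits.

**Lemma 4.2** *Assume (5). There is $C_0$, depending only on $\mu$ and $\Lambda$, such that the final residual $d_m$ of every successful cycle in stage $m$ satisfies*
$$\|d_m\|\le C_0m^3\rho(W)^m\|d_0\|.$$

*Proof* The set $W$ lies in $\{\mathrm{Re}\,\lambda\ge\mu/2,\ |\lambda|\le2\Lambda\}$, so $1-\rho$ is bounded below in terms of $\mu$ and $\Lambda$. It contains a disc of radius $\eta_m\mu$ with center in $[\mu,\Lambda]$. Also, $\|A\|\le\sqrt{\Lambda/\mu}$. By Lemma 3.1 and (11), there are $c_1,C_1>0$, depending only on $\mu$ and $\Lambda$, such that
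$$\sum_{j\ge0}\rho^j\hat T_j=M,\qquad\langle u,\hat T_0u\rangle\ge c_1\|u\|^2,\qquad\|\hat T_j\|\le C_1m\quad(j\ge1).\tag{15}$$

For $y_1,\dots,y_m\in V+X$, define
$$\mathcal Q(y_1,\dots,y_m)=\sum_{l\le j}\langle y_j,\hat T_{j-l}y_l\rangle=\sum_{l\le j}\langle Ay_j,T_{j-l}Ay_l\rangle+\sum_j\|\Pi y_j\|_S^2.$$
Here $Ay_j\in X$, so $\mathcal Q\ge0$ by Lemma 3.1(c). Thus $\sqrt{\mathcal Q}$ is a seminorm.

Now take $y_j=\rho^{-j}(v_j-v_{j-1})$, $\bar y=\max_j\|y_j\|$ and $h_0=d_0$. Subtracting consecutive instances of (10) yields
$$\rho^{-j}(\xi_j-\xi_{j-1})+\sum_{l=1}^j\hat T_{j-l}y_l=\rho^{-j}(h_j-h_{j-1}).$$
The right-hand side has norm at most $2\|d_0\|/\rho$, and $\langle y_j,\xi_j-\xi_{j-1}\rangle\ge0$. Taking inner products with $y_j$ and summing, we get
$$\mathcal Q(y_1,\dots,y_j,0,\dots,0)\le2m\bar y\|d_0\|/\rho,\qquad0\le j\le m.$$

Two consecutive truncations differ in the single entry $y_j$. The triangle inequality and (15) give $c_1\|y_j\|^2\le8m\bar y\|d_0\|/\rho$. Hence $\bar y\le8m\|d_0\|/(c_1\rho)$.

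By (10) and the first identity in (15),
$$d_m=h_m+\sum_{l=1}^m\Big(\sum_{j>m-l}\rho^j\hat T_j\Big)\rho^ly_l.$$
Therefore $\|d_m\|\le\rho^m\|d_0\|+C_1m^2\rho^{m+1}\bar y/(1-\rho)$, and the claim follows. $\square$

## 5 Estimates on Matrix–Vector Complexity

We first bound the number of calls for each method, and then show that the bounds are sharp.

### 5.1 Complexity in the Monotone Case

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $K$. Continue both lists by zeros, and define
$$\mathcal N(M,\epsilon)=\min_{r=0,1,2,\dots}\Big\{r+\sqrt{\lambda_{r+1}/\epsilon}+\sigma_{r+1}/\epsilon\Big\}.\tag{16}$$

**Theorem 5.1** *Let $M\in\mathbb R^{n\times n}$ be monotone and $\epsilon>0$. If*
$$t>20\,\mathcal N(M,\epsilon)+2|\log_2(\alpha_0\epsilon)|+7,$$
*then the iterate $x^t\in\Omega$ of Algorithm-A satisfies*
$$\langle x^t-u,Mu+q\rangle\le\frac\epsilon2\|u-u^0\|^2,\quad\forall u\in\Omega.\tag{17}$$
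*It is computed with at most $\min\{5t+1,n\}$ calls.*

*Proof* A call is needed only when $V_k$ grows, which gives the last statement. By (14), it suffices to show that $\Upsilon_t\ge1/\epsilon$. Suppose that $\Upsilon_t<1/\epsilon$. Let $r$ attain (16), and put $L=\lambda_{r+1}$ and $\delta=\sigma_{r+1}$.

*Exceptional iterations.* Call iteration $k$ exceptional if $\langle y^k,Sy^k\rangle>L\|y^k\|^2$ or $\|\tilde y^k\|>\delta\|y^k\|$. By (4), $V_{k+1}$ contains $y^k$, $\tilde y^k$, $Sy^k$, $Ky^k$ and $K\tilde y^k$. All later $y^l$ and $\tilde y^l$ are orthogonal to these vectors.

In particular, the $y^k$ are both orthogonal and $S$-orthogonal. By the Courant–Fischer theorem, the first inequality holds at most $r$ times.

Moreover, $y^k\perp\tilde y^k$ and $\langle\tilde y^k,Ky^k\rangle=\|\tilde y^k\|^2$. So the compression of $K$ to the sum of the planes $\mathrm{span}\{y^k,\tilde y^k\}$ with $\tilde y^k\neq0$ is block diagonal. Each block has the double singular value $\|\tilde y^k\|/\|y^k\|$. Hence the second inequality holds at most $r/2$ times.

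*Other rejections.* By (3), a nonexceptional rejection $k<t$ satisfies
$$4\alpha_k\delta>1\quad\text{or}\quad4\alpha_k^2L>\Upsilon_k+\alpha_k.\tag{18}$$

Suppose first that some earlier step size is smaller than $\alpha_k$, and let $j<k$ be the last such index. Then step $j$ was accepted and $\alpha_j=\alpha_k/2$. The map $k\mapsto j$ is injective, because $\alpha_{k+1}<\alpha_k$. By (18), either $\alpha_j>1/(8\delta)$, or
$$\sqrt{\Upsilon_{j+1}}-\sqrt{\Upsilon_j}\ge\frac{\alpha_j}{2\sqrt{\Upsilon_{j+1}}}>\frac1{8\sqrt L}.$$
Since $\Upsilon_t<1/\epsilon$, there are at most $8\delta/\epsilon+8\sqrt{L/\epsilon}$ such rejections.

The remaining rejections have distinct step sizes of the form $2^{-i}\alpha_0$ with $i\ge0$. By (18), these satisfy $4\alpha_k\max\{L,\delta\}>1$. Their number is at most
$$1+\log_2^+(4\alpha_0\max\{L,\delta\})\le3+\log_2^+(\alpha_0\epsilon)+2\sqrt{L/\epsilon}+\delta/\epsilon.$$
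In total, there are at most $10\,\mathcal N(M,\epsilon)+3+\log_2^+(\alpha_0\epsilon)$ rejections.

*Acceptances.* The number of acceptances minus the number of rejections is $\log_2(\alpha_t/\alpha_0)$. If $\alpha_t>\alpha_0$, then a step of size $\alpha_t/2$ was accepted, so $\alpha_t<2/\epsilon$. The difference is thus at most $1+\log_2^+(1/(\alpha_0\epsilon))$. Adding the counts contradicts the assumption on $t$. $\square$

*Remark 5.1* Suppose that a solution $u^*$ exists, and let $\Delta=\|u^0-u^*\|$. Lemma 4.1 gives $\|w^k-u^*\|\le\Delta$, and $\|z^k-w^k\|\le\sqrt2\Delta$ at accepted steps. Hence $\|x^t-u^0\|\le4\Delta$. By (17), the restricted merit function of [3], taken over $u\in\Omega$ with $\|u-x^t\|\le1$, is at most $\epsilon(1+4\Delta)^2/2$.

For example, if $\lambda_j=O(j^{-a})$ and $\sigma_j=O(j^{-b})$ with $a,b\ge0$, the rate is $O(t^{-2-a}+t^{-1-b})$. It holds for every $\Omega$ and does not depend on $n$.

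### 5.2 The Convergence Factor in the Coercive Case

Let $u^k$ be the point stored by Algorithm-B after $k\ge2$ calls. Redundant calls are counted, so stage $m$ has $m^2+1$ calls.

**Theorem 5.2** *Assume (5). Let $W_*$ be admissible, and suppose that $W(M|X_*)\subset W_*$ for some closed subspace $X_*$ of codimension at most $r$. For every $\rho'\in\,]\rho(W_*),1[$, there is $C=C(W_*,r,\mu,\Lambda,\rho')$ such that, until Algorithm-B stops,*
$$\|u^k-u^*\|\le C(\rho')^k\|u^0-u^*\|.$$
*The constant does not depend on $\Omega$, $q$ or $\dim\mathcal H$. The method uses none of $W_*$, $X_*$, $r$, $\mu$, $\Lambda$ and $\rho'$.*

*Proof* Choose $\eta\in\,]0,\Lambda[$ and $\rho_1$ such that $W_*+2\eta\mathbb D$ is admissible and $\rho(W_*+2\eta\mathbb D)<\rho_1<\rho'$. Call a stage *good* if $\Gamma\subset W_*+\eta\mathbb D$ throughout it, and *bad* otherwise.

*There are few bad stages.* A bad stage contains a complex unit vector $x$, in one of its new subspaces, with $\langle Mx,x\rangle\notin W_*+\eta\mathbb D$. Let $\Pi_*$ be the $S$-orthogonal projector with kernel $X_*$. Its rank is at most $r$.

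Suppose that $\|\Pi_*x\|\le\eta/(4\Lambda)$. The normalization $x'$ of $x-\Pi_*x$ then satisfies $\|x-x'\|\le\eta/(2\Lambda)$. This puts $\langle Mx,x\rangle$ within $\eta$ of $\langle Mx',x'\rangle\in W_*$, a contradiction. Hence
$$\frac{\|\Pi_*x\|_S^2}{\|x\|_S^2}\ge\frac{\mu\eta^2}{16\Lambda^3}.$$
Every new subspace is $S$-orthogonal to all earlier ones. By Bessel's inequality, these ratios sum to at most $r$. So there are at most $16r\Lambda^3/(\mu\eta^2)$ bad stages.

*There are few unsuccessful cycles.* An unsuccessful cycle adds to $\Gamma$ a point of $\Lambda\mathbb D$ whose distance from the previous $\Gamma$ exceeds $\eta_m\mu$. By comparing areas, stage $m$ has at most $(1+2\Lambda/(\eta_m\mu))^2=O(\sqrt m)$ such cycles.

*The other cycles contract.* Choose $m_0$ such that, for all $m\ge m_0$,
$$\eta_m\Lambda\le\eta,\qquad C_0m^3\rho(W_*+2\eta\mathbb D)^m\le\rho_1^m.$$
In a good stage $m\ge m_0$, every $W$ lies in $W_*+2\eta\mathbb D$. By Lemma 4.2, each successful cycle then multiplies the stored residual norm by at most $\rho_1^m$. No other cycle increases it.

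If call $k$ belongs to stage $m$, then $k=m^3/3+O(m^2)$. By the two counts above, all but $O(m^{5/2})=O(k^{5/6})$ of the first $k$ calls belong to such contracting cycles in completed stages. Thus the stored residual $d^k$ and the initial residual $d^0$ satisfy
$$\|d^k\|\le\rho_1^{\,k-O(k^{5/6})}\|d^0\|\le C'(\rho')^k\|d^0\|.$$
All constants depend only on the quantities listed in the theorem.

Monotonicity of $N_\Omega$ gives $\mu\|u^k-u^*\|\le\|d^k\|$. For the initial pair, $d^0=(I-M)(u^0-v)$ and $\|u^0-v\|\le(2+\Lambda)\|u^0-u^*\|$. The theorem follows. $\square$

Taking $W_*=W_e(M)+\eta\mathbb D$ with small $\eta$ gives the next statement.

**Corollary 5.1** *Let $M$ be coercive on an infinite-dimensional Hilbert space, and let $\rho(W_e(M))<\rho'<1$. There is $C=C(M,\rho')$ such that Algorithm-B satisfies*
$$\|u^k-u^*\|\le C(\rho')^k\|u^0-u^*\|$$
*for all $\Omega$, $q$ and $u^0$. In particular, it converges globally and R-superlinearly if $M$ is a multiple of the identity plus a compact operator.*

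### 5.3 Lower Bounds

In this subsection a method may depend on $M$, but it is run on $UMU^T$ for an unknown orthogonal $U$. It therefore knows every spectral quantity in advance.

**Theorem 5.3** *Let $S_0$ be a symmetric positive semidefinite matrix, $K_0$ a skew-symmetric matrix, and $\epsilon>0$. Let $M=S_0\oplus K_0\oplus0$, where the zero block has order at least $\mathcal N(M,\epsilon)$. Suppose that $16k+20<\mathcal N(M,\epsilon)$. Then there are a vector $q$ and a unit ball $\Omega$ of a subspace with the following property. For every deterministic method that makes $k$ calls and returns a point $v\in\Omega$, there is an orthogonal $U$ such that, on $\mathrm{LVI}(\Omega,UMU^T,q)$,*
$$\sup_{u\in\Omega}\langle v-u,UMU^Tu+q\rangle>\epsilon.$$

*Proof* Put $p=k+1$, $L=\lambda_{2k+5}$ and $\delta=\sigma_{2k+5}$. Taking $r=2k+4$ in (16) shows that $L>128p^2\epsilon$ or $\delta>2(p+1)\epsilon$.

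In each case we build a chain (12), with $D$ in the zero block. At most $10k+10$ dimensions of that block are used. We then apply Lemma 3.2. Let $\hat v$ be the vector of chain coordinates of $U^Tv$, so that $\hat v_i=0$ for $i\ge p$. If $J$ is the matrix of the chain, the supremum is at least $\langle\hat v-u,Ju+q\rangle$ for every coordinate vector $u$ with $\|u\|\le1$.

*Case $L>128p^2\epsilon$.* Take $2p+1$ orthonormal eigenvectors of $S_0$ with eigenvalues at least $L$. Combine each with its own vector of the zero block to obtain a unit vector $g_i$ with $\langle g_i,Mg_i\rangle=L$. Let $f_i$ be further orthonormal vectors of the zero block, and put
$$x_i=(f_i+g_i)/2,\qquad y_i=(f_i-g_i)/2.$$
By (13), $J=J(L/2,0,L/2)$, of order $m=2p$.

Let $u_i^*=m^{-3/2}(m-i)$ for $0\le i<m$. Then $\|u^*\|\le1$, and $q:=-Ju^*$ is a multiple of $e_0$. Put $u=(\hat v+u^*)/2$, $z=\hat v-u^*$ and $z_m=0$. We get
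$$\langle\hat v-u,Ju+q\rangle=\tfrac14\langle z,Jz\rangle\ge\frac L{16}\sum_{i=p}^{m-1}(z_i-z_{i+1})^2=\frac L{128p^2}>\epsilon.$$

*Case $\delta>2(p+1)\epsilon$.* The matrix $K_0$ has $p+2$ orthogonal invariant planes with singular values at least $\delta$. In each plane take a unit vector $f_i$. Combine the perpendicular direction of the plane with its own vector of the zero block to obtain a unit vector $g_i\perp f_i$ with $\langle g_i,Mf_i\rangle=-\delta$. With $x_i=f_i/\sqrt2$ and $y_i=g_i/\sqrt2$, we have $J=J(0,\delta,0)$, of order $m=p+1$.

Take $u=m^{-1/2}(1,\dots,1)$ and $q=-\delta e_0/(2\sqrt m)$. Then $Ju+q=-\delta e_p/(2\sqrt m)$, and
$$\langle\hat v-u,Ju+q\rangle=\frac{\delta}{2m}>\epsilon.\qquad\square$$

**Theorem 5.4** *Let $W$ be admissible with $\rho(W)>0$. Consider the following property of an operator $M$. For each $k$, there are a closed subspace $\Omega$ and a vector $q$ such that every deterministic method with $k$ calls, for some orthogonal $U$, returns on $\mathrm{LVI}(\Omega,UMU^T,q)$ a point $v$ with*
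$$\|v-u^*\|\ge\tfrac12\rho(W)^{k+1}\|u^*\|>0.\tag{19}$$

(i) *Some operator on $\ell^2$ with numerical range in $W$ has this property.*

(ii) *If $W$ is a triangle or a segment, then every coercive operator $M$ with $W_e(M)=W$ has this property.*

*Proof* Let $(a,b,c)$ attain (6). Put $\rho=\rho(W)$, and let $J=J(a,b,c)$ act on $\ell^2$. This Toeplitz operator has the symbol
$$\chi(\theta)=c-\tfrac{a+b}2e^{\mathrm i\theta}-\tfrac{a-b}2e^{-\mathrm i\theta}\in W.$$
So its numerical range lies in $W$, and $J$ is coercive. Direct substitution shows that $J^{-1}e_0$ is a multiple of $(\rho^i)_{i\ge0}$. The coordinates $i>k$ of this vector have norm $\rho^{k+1}\|J^{-1}e_0\|$.

Suppose that $M$ has an infinite $k$-chain with matrix $J'$. Take $\Omega=Y$ and $q=-e_0$. Since $D\perp Me_i$, the solution of (1) lies in the closed span of the chain and has coordinates $(J')^{-1}e_0$. If $\|J'-J\|$ is small enough, Lemma 3.2 gives (19).

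For (i), take $M=J\oplus cI$, with $D$ in the second summand and $Z_j=D+\mathrm{span}\{e_0,\dots,e_j\}$. Then $J'=J$.

For (ii), let $\kappa_\nu$ be the vertices of $W$. The barycentric coordinates of $\chi(\theta)$ are nonnegative trigonometric polynomials of degree at most one. By the Fejér–Riesz theorem, they have the form $|\phi_\nu+\psi_\nu e^{\mathrm i\theta}|^2$. Comparing Fourier coefficients gives
$$\begin{gathered}\sum(|\phi_\nu|^2+|\psi_\nu|^2)=1,\qquad\sum\psi_\nu\bar\phi_\nu=0,\qquad\sum\kappa_\nu(|\phi_\nu|^2+|\psi_\nu|^2)=c,\\\sum\kappa_\nu\psi_\nu\bar\phi_\nu=-\tfrac{a+b}2,\qquad\sum\kappa_\nu\phi_\nu\bar\psi_\nu=-\tfrac{a-b}2.\end{gathered}\tag{20}$$

Fix $\eta>0$ and any subspace $D$ of dimension $6k+4$. Call complex vectors separated if the sets of their real and imaginary parts are. Separation from finitely many vectors is a condition of finite codimension. By the definition of $W_e(M)$, we can therefore choose mutually separated complex unit vectors $g_1,g_2,g_3$ with $|\langle Mg_l,g_l\rangle-\kappa_\nu|\le\eta$. They can also be taken separated from $D$ and from all vectors chosen before.

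Two homogeneous linear equations in three unknowns have a nonzero solution. So there are complex $t_l$ with $\sum|t_l|^2=1$ and
$$\sum t_l^2\langle g_l,\bar g_l\rangle=\sum t_l^2\langle Mg_l,\bar g_l\rangle=0.$$
The unit vector $f=\sum t_lg_l$ then satisfies
$$|\langle Mf,f\rangle-\kappa_\nu|\le\eta,\qquad\langle f,\bar f\rangle=\langle Mf,\bar f\rangle=0.\tag{21}$$

Choose such vectors $f_{i,\nu}$ successively for all $i\ge0$ and all $\nu$, and put
$$x_i=\sqrt2\,\mathrm{Re}\sum_\nu\psi_\nu f_{i,\nu},\qquad y_i=\sqrt2\,\mathrm{Re}\sum_\nu\phi_\nu f_{i,\nu}.$$
By separation and (21),
$$\langle y_i,Bx_i\rangle=\mathrm{Re}\sum_\nu\psi_\nu\bar\phi_\nu\langle Bf_{i,\nu},f_{i,\nu}\rangle\quad\text{for }B\in\{I,M\}.$$
The other three products of $x_i$ and $y_i$ are computed in the same way. By (20), $x_i\perp y_i$ and $\|y_i\|^2+\|x_{i+1}\|^2=1$, so (12) is a $k$-chain. Its entries (13) differ from those of $J$ by at most $\eta$. Hence $\|J'-J\|\le3\eta$, and $\eta$ was arbitrary. $\square$

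*Remark 5.2* Let $M$ be coercive with compact skew-symmetric part. Let $\mu_e$ and $\Lambda_e$ be the extreme points of the essential spectrum of $S$. By Corollary 5.1 and Theorem 5.4, the optimal deterministic factor for this particular $M$, in the worst case over $\Omega$, $q$ and $U$, is exactly
$$\frac{\sqrt{\Lambda_e}-\sqrt{\mu_e}}{\sqrt{\Lambda_e}+\sqrt{\mu_e}}.$$
As for linear equations, isolated outliers do not affect the factor. Gaps inside the essential spectrum, however, no longer help. If $M$ is self-adjoint with only two eigenvalues, both of infinite multiplicity, two products solve any linear equation with $M$. The constrained problem still has the Chebyshev factor of the whole interval.

## 6 Conclusions

When cost is measured by products with $M$ and $M^T$, projection methods can adapt to an unknown spectrum over any closed convex set. The index (16) bounds the cost in the monotone case, and the essential numerical range bounds the convergence factor in the coercive case. Both bounds are sharp in the senses of Theorems 5.3 and 5.4.

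The results have several limits. Projections are not counted, and the stored subspace grows with the number of calls. The constant in Theorem 5.2 may be large, and the lower bounds concern deterministic methods only. We have also not determined the optimal factor of an individual operator whose essential numerical range is neither a triangle nor a segment. That question and limited-memory versions of the two methods remain open.
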